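# A Sharp Threshold for Spontaneous Herding in Fuzzy Opinion Networks with Gaussian Initial Opinions and Feedback Gain at Least One

Claude

*Autonomous unpublished manuscript*

## Abstract

In Wang's bounded confidence fuzzy opinion network with local reference, investors average the expected prices and uncertainties of their neighbors, and become more uncertain whenever they change their minds. They are known to settle into groups, but the number and composition of the groups were left open. We show that these groups undergo an abrupt phase transition. Consider a Poisson market with $n$ investors on average, Gaussian initial opinions, and independent confidence radii uniform on $(0,\lambda)$, in units of the mean spacing of opinions at the center of the market. Let $\beta=b\sqrt{\ln(1/d)}$, where $b$ scales the uncertainty input and $d$ is the common confidence bound. For fixed $\beta\ge1$ there is a threshold $\lambda_c=\exp(-(\ln n)^{1/2+o(1)})$ such that, for each $\varepsilon\in(0,1)$, the following holds with high probability. If $\lambda\le(1-\varepsilon)\lambda_c$, almost all investors stay isolated and every group has $O(\ln n)$ members. If $(1+\varepsilon)\lambda_c\le\lambda\le\ln n$, some final group has $n^{1-o(1)}$ members. For $\beta\ge2$, in the latter range, only $n^{o(1)}$ groups remain and every investor's uncertainty is multiplied by at least $n^{1-o(1)}$.

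## I. Introduction

How much communication does it take to produce a herd? When investors are linked by a fixed random graph, as in the model of Cont and Bouchaud [3], large herds require about one neighbor per investor. In the bounded confidence model of Hegselmann and Krause [2], [6] the network changes with the opinions, but on the line two disconnected parts of the population never meet. In both models a sparse market remains fragmented.

The fuzzy opinion networks of Wang and Mendel [15] attach an evolving uncertainty to each opinion. Wang [13] used them to model word of mouth among stock investors. In his Local Reference scheme an investor sees only his neighbors, and his uncertainty grows in proportion to his disagreement with their average. Theorem 2 of [13] says that the investors settle into groups. Its footnote 3 leaves open how many groups there are and who belongs to them. These questions are explored by simulation in [13]-[15], and we know of no theorem that answers them.

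Related rigorous work concerns other questions. Li, Luo and Porter [9] prove limit theorems for a different rule of adaptive confidence. Ye and Goel [16] determine the order of the worst-case Hegselmann-Krause freezing time on the line, and Etesami and Touri [5] show that unequal fixed confidence radii can prevent convergence.

We study Wang's question for large markets with Gaussian initial opinions and independent uniform initial uncertainties. We assume that the feedback gain $\beta=b\sqrt{\ln(1/d)}$ is at least one. Then an arbitrarily small fixed percentage change of the initial uncertainties, across a threshold, takes the largest final group from $O(\ln n)$ to $n^{1-o(1)}$ members. If $\beta\ge2$, the number of groups falls at the same point from $(1+o(1))n$ to $n^{o(1)}$. At the threshold the mean number of other investors that one can hear *tends to zero*, and the herding persists for initial mean degrees up to order $\ln n$. No manipulator, public signal or unusually uncertain investor is present.

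The mechanism is nucleation. A rare local arrangement of opinions amplifies its own uncertainty and starts an avalanche. We borrow this point of view from bootstrap percolation [1], [7]. Clusters whose range of interaction grows also occur in cumulative merging percolation [11]. Those processes are monotone. Here uncertainties can shrink, links can break and an added investor can suppress growth, so different tools are needed.

Section II fixes the model. Section III gives two deterministic results, and Section IV states the threshold theorems. Section V lists what remains open. All proofs are collected in the Appendix.

## II. The Basics of the Model

In [13] investor $i$ has an expected price $x_i$ and an uncertainty $\sigma_i>0$. Two investors are neighbors when $\exp(-(x_i-x_j)^2/(\sigma_i+\sigma_j)^2)\ge d$, where $d\in(0,1)$. With $r_i=\sigma_i\sqrt{\ln(1/d)}$, equations (25)-(29) of [13] take the following form.

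**Definition 1:** Investor $i$ has the *interval* $I_i=[L_i,R_i]=[x_i-r_i,x_i+r_i]$, with *center* $x_i$ and *radius* $r_i$. His neighbors are $N_i=\{j:I_j\cap I_i\ne\emptyset\}$, and a bar denotes the average over $N_i$. With $\Delta_i=|\bar x_i-x_i|$,

$$x_i(t+1)=\bar x_i(t),\qquad r_i(t+1)=\bar r_i(t)+\beta\Delta_i(t).\tag{1}$$

A set of investors is *run alone* if all others are deleted at time $0$. ∎

We locate investors by their initial opinions. From (1),

$$L_i(t+1)=\bar L_i(t)-\beta\Delta_i(t),\qquad R_i(t+1)=\bar R_i(t)+\beta\Delta_i(t).\tag{2}$$

Thus, if the intervals of all neighbors of $i$ lie within distance $S$ of a point, then $I_i(t+1)$ lies within $(1+2\beta)S$ of it. Also, the smallest radius in the market never decreases. If $\beta\ge1$, then $x_i(t)\in I_i(t+1)$.

**Lemma 1:** (a) After finitely many steps the investors form groups. The members of a group share one constant interval, and different groups have disjoint intervals.

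(b) If $k$ investors with radii at most $\lambda$ and opinions of diameter at most $D$ are run alone, no radius ever exceeds $\lambda+(k+3\beta)D$. ∎

We write $q$ for the number of final groups and $M$ for the size of the largest.

**Definition 2:** In the *Gaussian market* with parameters $n$ and $\lambda$, the initial opinions form a Poisson process of intensity $e^{-\pi y^2/n^2}$. The initial radii are independent and uniform on $(0,\lambda)$. ∎

The expected number of investors is $n$, and the mean initial degree is of order $\lambda$. Since (1) commutes with translations and dilations, the mean and variance of the opinions are only a normalization. Throughout, $\beta$ is fixed, and "w.h.p." means with probability tending to one as $n\to\infty$.

## III. The Growth of Overlaps and Fronts

Define the overlaps and the *total overlap* by

$$o_{ij}=r_i+r_j-|x_i-x_j|,\qquad E(t)=\sum_{i,j}\max\{o_{ij}(t),0\}.\tag{3}$$

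Overlaps of opinion intervals appear in the relative agreement model [4]. Sums of truncated pair terms are the standard Lyapunov functions for fixed radii [12].

**Theorem 1:** If $\beta\ge1$, then

$$E(t+1)\ge E(t)+\sum_i\sum_{j\notin N_i(t)}\max\{o_{ij}(t+1),0\}.\tag{4}$$

If moreover $q\ge2$ and the initial opinions have diameter $D$, then $E(t)\le2M^2D$ for all $t$. ∎

So a large overlap at any one time forces a large final group. To create such an overlap we follow a disturbance as it enters a quiet part of the market. Fix a small $\eta>0$, depending only on $\beta$, and put $m=\lceil1/\eta\rceil$.

**Definition 3:** Let $y_0>0$ and $V\ge2y_0$. The *cells* are $Q_j=[y_0(1+\eta)^j,y_0(1+\eta)^{j+1})$, $j\ge0$. The investors in $(-\infty,0]$ are the *source*. Those in $(0,\infty)$ form a *runway of length $V$* if the following hold.

(R1) They are partitioned into *blocks* with disjoint *territories*. Each territory is an interval contained in $[y,(1+\eta)y]$ for some $y>0$. A block is *fresh* at time $t$ if no member had a neighbor outside it before time $t$, and the intervals of a fresh block lie in its territory. A one-member block is a *single*, and its territory is its initial interval. The leftmost block is a single in $Q_0$.

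(R2) Every cell $Q_j$ that starts below $2V$ contains at least $m$ singles. Its total number of investors lies between $(1-\eta)\phi_j|Q_j|$ and $(1+\eta)\phi_j|Q_j|$, where $\phi_j$ is nonincreasing.

Investors outside the fresh blocks are *old*. The *front* $F_t$ is the largest right endpoint attained, at a time up to $t$, by an investor who was then old. ∎

**Theorem 2:** Let $\beta\ge1$. Suppose that the source first has a neighbor in a runway of length $V$ at a finite time $t_0$. Let $\tau$ be the first time with $F_\tau\ge V$.

(a) The time $\tau$ is finite, and $F_t\ge\frac{61}{60}F_{t-1}$ for $t_0<t\le\tau$.

(b) If $\beta\ge2$ and $t_0+2\le t<\tau$, then $F_t\ge\frac43F_{t-1}$. Moreover, there are two cells in $[F_{t-1},F_t]$, possibly equal, with the following property. At time $t+1$ the intervals of all singles of the first contain $[-F_{t-1}/6,F_{t-1}]$, and those of the second contain $[F_{t-1},6F_t/5]$. ∎

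Nothing is assumed about the source. We also use Theorem 2 after translation or reflection, calling the coordinate along the runway *depth*.

## IV. The Herding Threshold

**Definition 4:** Let $0<h\le1/4$. An *$h$-chain* is a finite set of investors whose consecutive initial opinions differ by at most $2h$. It is an *$h$-nucleus* if, when it is run alone, some interval reaches distance $h$ from the convex hull of its initial opinions. Put

$$Z_k(\lambda,h)=\int_{(0,2h]^{k-1}}P(\text{the chain with gaps }g_1,\dots,g_{k-1}\text{ is an }h\text{-nucleus})\,dg,\tag{5}$$

where the radii are independent and uniform on $(0,\lambda)$. Let $Z=\sum_{k\ge1}Z_k$. The *herding threshold* is

$$\lambda_c=\inf\{\lambda>0:\ nZ(\lambda,1/4)\ge1\}.\tag{6}$$

∎

**Lemma 2:** Let $\beta\ge1$, let all levels $h,h',Kh$ be at most $1/4$, and put $\Lambda=\ln(1/\lambda)$.

(a) $Z_k(K\lambda,Kh)=K^{k-1}Z_k(\lambda,h)$, and $Z(\lambda,h)\le4Z(\lambda,h')$ for $h'\le h$.

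(b) For fixed $h$ and small $\lambda$, an $h$-nucleus has more than $\Lambda/(6\ln\Lambda)$ members, and $Z(\lambda,h)\le\exp(-\Lambda^2/(11\ln\Lambda))$.

(c) If $\lambda\le2h$, then $Z(\lambda,1/4)\ge\exp(-C\ln^2(1/h))\,Z(\lambda,h)$, with $C=C(\beta)$.

(d) There are $c,C>0$ depending on $\beta$ such that, for large $n$,

$$c\sqrt{\ln n}\le\ln(1/\lambda_c)\le C\sqrt{\ln n\,\ln\ln n}.\tag{7}$$

∎

**Theorem 3:** Fix $\beta\ge1$ and $\varepsilon\in(0,1)$, and consider the Gaussian market with $\lambda=\lambda(n)$.

(a) If $\lambda\le(1-\varepsilon)\lambda_c$, then w.h.p. all but $o(n)$ investors remain isolated forever, $q=(1+o(1))n$, and $M=O(\ln n)$.

(b) If $(1+\varepsilon)\lambda_c\le\lambda\le\ln n$, then for every $\gamma>0$, w.h.p. $M\ge n^{1-\gamma}$. ∎

**Theorem 4:** Fix $\beta\ge2$ and $\varepsilon\in(0,1)$, and consider the Gaussian market with $(1+\varepsilon)\lambda_c\le\lambda\le\ln n$. For every $\gamma>0$, w.h.p. $q\le n^\gamma$ and every final radius is at least $n^{1-\gamma}$. ∎

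Theorems 3(b) and 4 cover every constant $\lambda>0$. Without feedback the outcome is the opposite. For $b=0$, (2) shows that the components of the initial network never merge, so a constant $\lambda$ gives $q=\Theta(n)$ and $M=O(\ln n)$ w.h.p.

Theorem 4 also bears on prices. In the price equation (39) of [13], the log price is pulled toward the investors' expectations with coefficient $\sum_ia_i/\sigma_i$, the reciprocal of Wang's combined uncertainty. Under the hypotheses of Theorem 4, for any strengths $a_i>0$, word of mouth alone divides this coefficient by at least $n^{1-o(1)}$.

## V. Concluding Remarks

For $\beta\ge1$ and Gaussian opinions, purely local communication need not keep a large market fragmented. The transition occurs when the first nuclei appear, while almost everyone is still initially isolated. For $b=1$ the condition $\beta\ge1$ reads $d\le1/e$. Table 1 of [13] shows consensus in all runs for $d\le0.3$ and $n\ge40$, although those small, equally spaced markets are not covered by our theorems.

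Three questions remain. We do not treat $0<\beta<1$, nor the number of groups above the threshold for $1\le\beta<2$. We do not prove exact consensus, or a group of linear size. Finally, although the threshold is sharp, the explicit bounds (7) differ by a factor of order $\sqrt{\ln\ln n}$.

## Appendix

**Proof of Lemma 1:** (a) Lorenz [10] proved that products $W(t)\cdots W(0)$ of row-stochastic matrices converge if the diagonals are positive, the zero patterns are symmetric and the positive entries are bounded away from zero. Hence every center has a limit.

Suppose that some investor infinitely often has a neighbor with a different limit, and take one whose limit is smallest. At large times none of his neighbors has a smaller limit. Infinitely often, therefore, his next center exceeds his limit by a fixed amount, which is impossible.

The radii are bounded below, so eventually two investors are neighbors exactly when their limits agree. Two more steps equalize the centers and then the radii within each class.

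(b) The largest radius grows by at most $\beta D$ per step. Once it is at least $kD$, its owner is a neighbor of everyone. One step later all radii are at least $D$. After a second step all centers coincide, and growth stops. ∎

**Proof of Theorem 1:** By (1), the triangle inequality and $\beta\ge1$,

$$o_{ij}(t+1)\ge\bar r_i(t)+\bar r_j(t)-|x_i(t)-x_j(t)|.\tag{A1}$$

Sum this over the ordered pairs of neighbors at time $t$. By symmetry, $\sum_i|N_i|\bar r_i=\sum_j|N_j|r_j$, so the right sides add up to $E(t)$. Adding the positive parts for the other pairs gives (4).

If the final groups have sizes $M_k$ and radii $\rho_k$, then $E(\infty)=2\sum_kM_k^2\rho_k$. Their intervals are disjoint and their centers lie in the initial hull, so $\sum_k\rho_k\le D$ when $q\ge2$. ∎

**Proof of Theorem 2:** Constants in $O(\cdot)$ depend only on $\beta$. The *cell below $y$* is the last cell contained in $(0,y]$.

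Two fresh blocks are never neighbors. By induction on $t$, the old centers are convex combinations of initial opinions of old investors, and lie to the left of all fresh territories. Indeed, an old interval that meets a fresh territory then contains all earlier fresh territories, so the fresh blocks always form a final segment.

For $t>t_0$ it follows that the old centers are at most $(1+\eta)F_{t-1}$. Blocks with territory to the right of $F_{t-1}$ are fresh, and blocks with territory in $(0,F_{t-1}]$ are not.

Suppose that a fresh single at $y$, of radius $r\le\eta y$, has $k\ge1$ old neighbors, all with centers at most $y-w$, where $w>0$. These neighbors have $R_j\ge y-r$ and $L_j\le y-2w+r$. The single moves by at least $kw/(k+1)$. By (2), its next interval contains

$$\Big[\,y-\frac{(2+\beta)k}{k+1}w+r,\ \ y+\frac{\beta k}{k+1}w-r\,\Big].\tag{A2}$$

Let $A_t$ be the $m$-th largest old right endpoint at time $t$, and put

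$$u_t=F_t-F_{t-1},\qquad v_t=A_t-F_{t-1}\le u_t.$$

*Step 1: one advance.* Suppose $t_0<t<\tau$ and $u_t\ge F_t/61$. The cell below $F_t$ has at least $m$ singles. They are fresh and lie in an old interval, so (A2) gives

$$v_{t+1}\ge\beta u_t/2-O(\eta F_t).\tag{A3}$$

We claim also that, for $\zeta\ge0$ and every $i$ who is old at time $t+1$,

$$R_i(t+1)\ge F_t+\beta u_t/2-\zeta\ \Longrightarrow\ x_i(t+1)\le F_t-u_t/2+\zeta+O(\eta F_t).\tag{A4}$$

First let $i$ be old at time $t$. His fresh neighbors fill a run of consecutive cells beginning near $F_{t-1}$, apart from $O(1)$ partly filled cells at the ends. Their centers are within $O(\eta F_t)$ of their initial opinions. We show that their mean is at most $(F_{t-1}+F_t)/2+O(\eta F_t)$.

This is clear if the run is empty. Otherwise let it have length $l$ and last density $\phi$. A nonincreasing density has its mean at or before the midpoint, and the errors in (R2) change the mean by $O(\eta F_t)$. Partly filled cells on the left cannot raise the mean. Those on the right add $O(\phi\eta F_t)$ investors, at distance $O(l)$, to at least $\phi l/2$ investors. This proves the bound. The old neighbors satisfy it too, so (A4) holds for $i$.

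Now let $i$ become old at time $t+1$. At time $t$ all his neighbors have right endpoints at most $(1+\eta)F_t$. By (2) and $\beta\ge1$, the hypothesis of (A4) forces $\Delta_i\ge u_t/2-\zeta-O(\eta F_t)$. If he moves left, the conclusion follows. If he moves right, he stays in his territory. Then $u_t/2-\zeta\le O(\eta F_t)$, and the conclusion follows again.

*Step 2: two competing estimates.* Suppose $t_0+2\le t<\tau$, $u_{t-1}\ge F_{t-1}/61$ and $v_t\ge F_{t-1}/60$. The singles in the cells below $F_t$ and below $A_t$ are fresh. Their old neighbors have right endpoints at least $A_t-O(\eta A_t)$. By (A3) and (A4) at time $t-1$, the centers of these neighbors are at most

$$F_{t-1}-u_{t-1}/2+O(\eta A_t).\tag{A5}$$

Apply (A2) to the first cell with $k\ge1$, and to the second with $k\ge m$. This gives

$$v_{t+1}\ge\tfrac\beta2\big(u_t+\tfrac12u_{t-1}\big)-O(\eta F_t),\tag{A6}$$

$$v_{t+1}\ge2v_t+\tfrac12u_{t-1}-u_t-O(\eta F_t).\tag{A7}$$

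Put $\Phi_t=v_t+u_{t-1}/3$. Adding $\frac49$ of (A6) to $\frac59$ of (A7) yields

$$\Phi_{t+1}\ge\tfrac{10}9v_t+\tfrac7{18}u_{t-1}-O(\eta F_t)\ge\tfrac{10}9\Phi_t-O(\eta F_t).$$

By (A3), also $\Phi_{t+1}\ge\frac56u_t-O(\eta F_t)$. Weights $\frac{19}{20}$ and $\frac1{20}$ on these two bounds give

$$\Phi_{t+1}\ge\tfrac{19}{18}\Phi_t+\tfrac1{24}u_t-O(\eta F_t).\tag{A8}$$

*Step 3: proof of (a).* Assume $t_0<\tau$. At time $t_0$ the old centers are at most $0$, and some single within $O(\eta F_{t_0})$ of $F_{t_0}$ has an old neighbor. Hence

$$F_{t_0+1}\ge(1+\beta/2-O(\eta))F_{t_0}.\tag{A9}$$

In particular $u_{t_0+1}\ge F_{t_0+1}/4$.

For $t_0+2\le t\le\tau$ we prove inductively that $u_{t-1}\ge F_{t-1}/61$ and $\Phi_t\ge F_{t-1}/30$. The first case follows from (A9) and (A3). Given the assertion at $t$, (A3) yields

$$u_t\ge v_t\ge\tfrac35\Phi_t-O(\eta F_{t-1})\ge F_{t-1}/60.$$

If $t<\tau$, (A8) then gives $\Phi_{t+1}\ge(\frac{19}{540}-O(\eta))F_t\ge F_t/30$. This completes the induction and proves (a).

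*Step 4: proof of (b).* For $\beta\ge2$, (A9) and (A3) give $u_t\ge F_t/4$ at $t=t_0+1$ and $t=t_0+2$. If this holds at $t-1$ and $t$, then (A6) gives $u_{t+1}\ge(\frac{11}{32}-O(\eta))F_t\ge F_t/3$, so it holds at $t+1$.

By (A2), the singles of the cell below $F_t$ now cover $[F_{t-1},6F_t/5]$. By (A2) and (A5), those of the cell below $A_t$ get right endpoints beyond $F_{t-1}$, and left endpoints at most $A_t-4v_t-2u_{t-1}+O(\eta A_t)$. Since $v_t\ge u_{t-1}-O(\eta A_t)$ and $u_{t-1}\ge F_{t-1}/4$, we have $4v_t+2u_{t-1}\ge(\frac65-O(\eta))A_t$. The left endpoints are therefore at most $-F_{t-1}/6$. ∎

**Proof of Lemma 2:** (a) The identity follows by dilation. For the inequality, cut an $h$-nucleus at all gaps larger than $2h'$. If no piece were an $h'$-nucleus, the pieces would evolve independently and never reach distance $h$. So some run of consecutive members is an $h'$-nucleus. Integrating out the gaps on its two sides costs at most $(1-2h)^{-2}\le4$.

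(b) Put $B=\Lambda^5$ and consider a nucleus with $k\le\Lambda^2$ members. Suppose $\lambda\le x\le2h/B$ and no gap lies in $(x,Bx]$. Cut at the gaps larger than $Bx$. By Lemma 1(b), the radii in each piece, run alone, stay below $Bx/2\le h$. The pieces then never interact, a contradiction.

Hence there is a gap in $(\lambda B^{j-1},\lambda B^j]$ for each $1\le j\le J=\lfloor\ln(2h/\lambda)/\ln B\rfloor$. Thus $k>J$ and

$$Z_k(\lambda,h)\le k^J\prod_{j=1}^J\lambda B^j\le\Lambda^{2J}B^{-J(J-1)/2}.$$

Since $J\sim\Lambda/(5\ln\Lambda)$, and $Z_k\le2^{1-k}$ for all $k$, both claims follow.

(c) Call a nucleus a *right nucleus* if it reaches distance $h$ on the right no later than on the left. By reflection, right nuclei contribute at least half of each $Z_k$.

Take one as a source, with its last member at $0$. Let $y_0=h/2$ and let $V$ be a large constant. Divide each cell starting below $2V$ into $2m$ equal parts. In every second part place one investor of radius at most $\eta h/(16m)$. This is a runway of $k_1=O(\ln(1/h))$ singles. The allowed positions and radii have measure at least $(ch)^{k_1}$.

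If $V$ is large, all gaps beyond $V/2$ exceed $1/2$. By Theorem 2 the front nevertheless reaches $V$. So the maximal $\frac14$-chain containing the source is a $\frac14$-nucleus. Sum over the number of added investors in this chain and integrate out the others:

$$\tfrac12Z(\lambda,h)(ch)^{k_1}\le(k_1+1)(3V)^{k_1}Z(\lambda,1/4).$$

(d) Since $Z_1(\lambda,\lambda/2)=1/2$, part (c) gives $Z(\lambda,1/4)\ge e^{-C\Lambda^2}$ for small $\lambda$. Combine this with (b). ∎

**Proof of Theorem 3:** We use the Mecke formula [8]. For a Poisson process $\Pi$ of intensity $f$ with independent marks, and any $\psi\ge0$,

$$\mathbb E\sum_{S\subset\Pi,\,|S|=k}\psi(S,\Pi\setminus S)=\int_{y_1<\dots<y_k}\mathbb E\,\psi(\{y_1,\dots,y_k\},\Pi)\prod_if(y_i)\,dy,$$

where the added points receive independent marks. In a region where $f\le1$, the expected number of nuclei starting in a set $U$ is thus at most $Z\int_Uf$.

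(a) Put $\lambda'=(1-\varepsilon/2)\lambda_c$ and $K=\lambda'/\lambda\ge1+\varepsilon/2$. By Lemma 2(a), (b), for some $k_0\to\infty$,

$$nZ(\lambda,\tfrac14)\le4nZ(\lambda,\tfrac1{4K})\le4K^{1-k_0}\,nZ(\lambda',\tfrac14)\to0.$$

So w.h.p. there is no $\frac14$-nucleus, and the maximal $\frac14$-chains evolve independently. The expected number of chains with $k$ members is at most $n2^{1-k}$, which gives $M=O(\ln n)$.

The members of a maximal chain with no gap of at most $2\lambda$ remain isolated. The expected number of other investors is $O(n\lambda\sum_kk^22^{-k})=o(n)$.

(b) *Step 1: finding a nearly critical region.* Fix a small $\delta>0$. Put $h=\varepsilon/100$ and $\lambda_*=\min\{\lambda,\lambda_c\exp((\ln n)^{1/4})\}$. From now on chains and nuclei have level $h$.

Multiply all lengths by $\lambda_*/\lambda\le1$. The radii become uniform on $(0,\lambda_*)$, and the intensity becomes

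$$f(y)=(n/s)e^{-\pi y^2/s^2},\qquad s=n\lambda_*/\lambda.$$

By (7), $\ln(n/s)=O(\sqrt{\ln n\ln\ln n})$. Let $f(y_*)=1$ with $y_*\ge0$, so that $y_*\le s(\ln n)^{1/3}$. The *outer region* $|y|\ge y_*$ has $f\le1$ and total mass at most $s$. With $\theta=e^{-2h}(1-1/\ln n)$, we claim

$$Z(\lambda_*,h)\le n^{-1+o(1)},\qquad\frac{s}{\ln^2n}\sum_k\theta^kZ_k(\lambda_*,h)\to\infty.\tag{A10}$$

For the first claim let $K=2\lambda_*/\lambda_c$, $h'=\exp(-(\ln n)^{1/3})$ and $k_1=\lceil4(\ln n)^{2/3}\rceil$. Lemma 2(a) gives

$$Z(\lambda_*,h)\le4Z(\lambda_*,Kh')\le4K^{k_1}Z(\lambda_c/2,h')+8(2Kh')^{k_1}.$$

Here $K^{k_1}=n^{o(1)}$ and the last term is $n^{-4+o(1)}$. By Lemma 2(c) and (6), $Z(\lambda_c/2,h')\le n^{-1+o(1)}$.

For the second claim choose $\lambda'\le(1+\varepsilon/10)\lambda_c$ with $nZ(\lambda',1/4)\ge1$, and now let $K=\lambda_*/\lambda'$. Then $K\ge1+\varepsilon/2$ and $\theta K\ge\sqrt K$. By Lemma 2(a), (b), with $k_0\ge c\sqrt{\ln n}/\ln\ln n$,

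$$\sum_k\theta^kZ_k(\lambda_*,h)\ge\theta K^{(k_0-1)/2}Z(\lambda',h/K)\ge K^{(k_0-1)/2}/(8n).$$

Either $s=n$ or $\ln K\ge\frac12(\ln n)^{1/4}$, and the claim follows in both cases.

*Step 2: runways in the market.* A *string* of a set of investors is a maximal chain in that set. We partition a set without nuclei into blocks as follows. A string with disjoint initial intervals is split into singles. Any other string is one block, whose territory is the open $h$-neighborhood of its hull.

Call an interval with expected count $\mu$ *regular* if it contains between $(1-\eta/2)\mu$ and $(1+\eta/2)\mu$ investors, at least $\mu/2$ of whom have nobody else within $2h$. Put $\ell=\ln n$. W.h.p. the following hold.

(T1) The market has between $n/2$ and $2n$ investors, all in $|y|\le s\sqrt{\ln n}$. Strings in the outer region have at most $\ell$ members.

(T2) Every interval in the outer region with $\mu\ge n^{1/10}$ is regular.

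Property (T1) follows from Poisson concentration and first moments. For (T2), cut the region into pieces of unit mass. The two relevant counts in a piece are dominated by a Poisson variable of mean one, and alternate pieces are independent. An investor has nobody within $2h$ with probability at least $e^{-4h}>0.9$. Chernoff's inequality and a union bound over runs of pieces give (T2).

Put $Y=s\sqrt{\delta\ln n}$. Take $g$ with $y_*\le|g|\le2Y$ and a direction, measure depth from $g$, and let $y_0=h/(2f(g))$. In the inward direction we only use depths up to $3n^{1-\delta}$ within the outer region, where $f=(1+o(1))f(g)$. Let $\mu_j$ be the expected count of $Q_j$, and let $J$ be a large constant. Call $g$ a *gate* facing this direction if the following hold.

(G1) Nobody has depth in $(0,y_0)$. Each of $Q_0,\dots,Q_{J-1}$ contains exactly $\lceil f(g)|Q_J|\rceil$ investors. Their intervals are disjoint, and none of them is within $2h$ of $Q_J$.

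(G2) Each $Q_j$ with $j\ge J$ that starts at depth below $n^{1/4}$ is regular and meets no string with more than $\mu_j$ members.

Since $f(g)|Q_j|$ does not depend on $n$ or $g$, and $\lambda_*\to0$, (G1) has probability bounded away from zero. Given (G1), Chebyshev's inequality and the geometric tail of string sizes show that (G2) fails with probability at most $\sum_{j\ge J}O(1/\mu_j)\le1/2$. So $g$ is a gate with probability at least some $c>0$. This event depends only on depths up to $2n^{1/4}$.

Under (T1) and (T2), the investors beyond a gate satisfy (R2), and they satisfy (R1) as far as they contain no nucleus. For $j<J$ take $\phi_j$ to be the actual density. For $j\ge J$ take the average of $f$ over $Q_j$ in the outward direction, and $f(g)$ in the inward direction. Outward, (R2) holds up to any prescribed constant multiple of $Y$ if $\delta$ is small enough, since $f(CY)\ge n^{-\pi C^2\delta}$.

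*Step 3: some gate is reached.* A gate facing right is *reached* if the investors at or to the left of it, run alone, produce an interval meeting that of its first single. Let $V=n^{1-\delta}$. A *corridor* is an open interval of length $4V$ that contains no nucleus and whose endpoints are gates facing into it.

Divide $[y_*,y_*+s/\ln^2n]$ into windows of length $10V$. On this set $1-1/\ln n\le f\le1$. By (A10), a given interval of length $4V$ in it is a corridor with probability bounded away from zero. Call the window starting at $g$ *successful* if:

(i) $(g,g+4V)$ is a corridor;

(ii) there is an investor at some $p\in(g+4V,g+5V]$ such that the investors in $(g+4V,p]$, run alone, cover $p+h$ at some time and keep their intervals to the right of $g+4V$ before that time;

(iii) for the first such $p$, $(p,p+4V)$ is a corridor.

Condition (ii) holds if $(g+4V,g+5V]$ contains a right nucleus, no other investor in this interval is within $2h$ of its hull or of $g+4V$, and the other investors there contain no nucleus. At most one set can play this role. Consider sets with at most $V$ members that start in the second quarter of the interval. The Mecke formula shows that (ii) has probability at least

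$$cV\Big(\sum_k\theta^kZ_k(\lambda_*,h)-2^{-V}\Big).$$

The point $p$ is a stopping time for the exploration from left to right, so (i) and (iii) cost only constant factors. The windows are independent. By (A10), w.h.p. one is successful.

In a successful window, $g$ or $p$ is reached. Indeed, suppose that $g$ is not, and run alone the investors up to $p$. Those up to $g$, those in the first corridor and those in (ii) then evolve independently until $p+h$ is covered. The first single of the gate $p$ lies before $p+h$. So w.h.p. some corridor has a reached left gate.

*Step 4: a large overlap.* For each end of this corridor, delete all blocks beyond depth $5V/2$ together with everyone outside the other end, and apply Theorem 2. Let $\tau$ be the smaller of the two times at which a front reaches depth $V$. It is finite. Before $\tau$ the old investors of the two ends cannot interact, so up to time $\tau$ both fronts are those of the full market.

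Take an end with $F_\tau\ge V$, and let $Q$ be the cell below $\min\{F_\tau,2V\}$. By Theorem 2(a), $Q$ is at distance at least $V/70$ from all old centers of both ends at time $\tau$. By (T2) it has at least $\eta V/4$ singles. They are fresh, and no two are neighbors.

Each of them has an old neighbor, and all such neighbors have radius at least $V/80$. Hence $\bar r_i(\tau)\ge V/160$. By (A1), any two of these singles have $o_{ij}(\tau+1)\ge V/100$, so $E(\tau+1)\ge cV^3$.

By Theorem 1 and (T1), either $q=1$ or $4M^2s\sqrt{\ln n}\ge cV^3$. In both cases $M\ge n^{1-2\delta}$ for large $n$. ∎

**Proof of Theorem 4:** We keep the setting of the proof of Theorem 3(b) and put $G=\sqrt n$. Three more properties hold w.h.p.

(T3) Every interval of length $G$ in $y_*+G\le|y|\le2Y$ contains gates facing both directions.

(T4) Nuclei in different strings of the outer region are at least $n^{3/4}$ apart, and no nucleus meets $|y|\ge Y$.

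(T5) For every $y\ge Y$, the one-member strings in $[y-2s,y-s]$ are at least as numerous as the investors beyond $y-s/2$. The mirror statement also holds.

Each interval of length $G/2$ offers order $n^{1/4}$ independent chances for a gate, which gives (T3). Property (T4) follows from (T1), (A10) and the Mecke formula, applied to single nuclei and to disjoint pairs.

For (T5), cut $[Y/2,s\sqrt{\ln n}]$ into $O(\sqrt{\ln n})$ pieces of length $s/4$. Their expected counts $\nu_j$ decrease by a factor of at least $\exp(\frac12\sqrt{\delta\ln n})$ from one to the next. By the inequalities of Markov and Chebyshev, w.h.p. every piece has at most $\nu_j\ln n$ investors, and every piece with $\nu_j\ge\ln n$ is regular. If piece $j$ contains $y-s/2$, at most $2\nu_j\ln n$ investors lie beyond this point. If there are any, piece $j-3$ is regular, lies in $[y-2s,y-s]$ and supplies the required strings.

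*Step 1: the avalanche passes every later nucleus.* Let $g$ be a reached gate facing right, with no nucleus in $(g,g+n^{2/3})$. We have already found one. Suppose that $(g,\infty)$ contains a nucleus, and let $z<Y$ be the leftmost point of any such nucleus. Choose a gate $g'\in[z-2G,z-G]$ facing left and a gate $g''\in[z+G,z+2G]$ facing right. We claim that $g''$ is reached. Assume that it is not.

First run alone the investors in $(g,g'']$. Let $t'\le\infty$ be the first time at which the front from $g'$ has depth at least $30G$. Before $t'$, the intervals that are old for this runway lie within $40G$ of $z$. By the remark after (2), up to time $t'+3$ they lie within $C_0G/2$ of $z$, for some $C_0=C_0(\beta)$. If $t'$ is finite, Theorem 2(b) shows that at time $t'+3$ an interval extends to depth $-5G$, past the first single of $g''$.

Let $\mathcal B$ consist of the strings of $(g,g'']$ that meet $[z-C_0G,g'']$. In the run just described, $\mathcal B$ has no outside neighbor up to time $t'+3$. Now run alone all investors up to $g''$. As long as $\mathcal B$ is fresh, it follows that same evolution. It cannot be fresh at time $t'+3$, since $g''$ is not reached. Thus $\mathcal B$ is a block with a territory of length $O(G)$, ending before the interval of the first single of $g''$.

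Restore the investors beyond $g''$, with their radii reduced so that all are singles. By assumption they remain isolated. But $G=o(z-g)$, so with $\mathcal B$ as one block the investors beyond $g$ form a runway of length $2(z-g)$. Theorem 2(a) gives a contradiction.

So $g''$ is reached, and by (T4) it can replace $g$. After finitely many repetitions we have a reached gate $g\le Y+2G$ with no nucleus to its right.

*Step 2: covering the center.* Choose outward gates $g_\pm$ with $\pm g_\pm\in(Y+2G,Y+4G)$. The two tails beyond them are runways, with fronts of depth $F_t^\pm$. An investor is now called old if he is fresh in neither. By Step 1 and Theorem 2(a), the first single of $g_+$ gets an outside neighbor. So there is a first time $t^*$ at which one of the two depths is at least $18Y$.

By Theorem 2(b), at time $t^*+3$ an interval extends from that side to depth at least $Y/2$ on the other side. Put $t_1=t^*+5$. Up to time $t_1+1$ all old intervals lie in $[-C_1Y,C_1Y]$, where $C_1$ depends only on $\beta$. Take $\delta$ small enough that both runways have length $2C_1Y$.

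Theorem 2(b) now applies to both runways at time $t_1$. At time $t_1+1$, every point of

$$W=\big[g_--\tfrac65F^-_{t_1},\ g_++\tfrac65F^+_{t_1}\big]$$

is covered by all singles of some cell. By (T2) there are at least $n^{1-4C_1^2\delta}$ of them, and their radii exceed $s$. There are at most $2n$ investors. So anyone whose interval meets $W$ at time $t_1+1$ has, one step later, radius at least

$$\rho=\tfrac12s\,n^{-4C_1^2\delta}.$$

*Step 3: finishing the tails.* Put $P_t^\pm=g_\pm\pm F_t^\pm$. Consider the right side, write $P_t=P_t^+$ and $u_t=P_t-P_{t-1}$, and note that $u_{t_1}\ge Y/8$ and $Y/s\to\infty$.

Suppose that $t\ge t_1$, $u_t\ge Y/10$ and someone lies beyond $P_t-s/2$. By (T5), the singles in $[P_t-2s,P_t-s]$ are at least as numerous as these remaining investors. They are fresh at time $t$. By (A2) and $\beta\ge2$, at time $t+1$ their intervals contain

$$[P_t-s,\ P_t+u_t-6s].\tag{A11}$$

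Hence $u_{t+1}\ge u_t-6s$. The left side is the same. By (T1), both fronts pass all territories within $O(\delta^{-1/2})$ steps.

Call an investor *inner* at time $t$ if he started between the gates or his territory lies in $[P^-_{t-1},P^+_{t-1}]$. All others are fresh, except for at most one block on each side, which we call *exceptional*.

Every investor who is inner at time $t_1+2$ has radius at least $\rho$. If he was old at time $t_1+1$, or had an old neighbor of radius less than $s$ at that time, then his interval met $W$. Otherwise he had neighbors outside his block, all of radius at least $s$, and his new radius is at least $s/(\ell+1)\ge\rho$.

Suppose that at a time $t\ge t_1+2$ all inner radii are at least $\rho'\le s$. Let $i$ be inner at time $t+1$. We show that at least a fraction $1/(4\ell)$ of his neighbors at time $t$ have radius at least $\rho'$.

- If $i$ is fresh at time $t$, he has at most $3\ell$ neighbors who are not inner. He is also a neighbor of the investor who attains the front on his side, whose radius exceeds $s$.
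- If $i$ is old at time $t$, he has at most $2\ell$ exceptional neighbors. If he has a fresh neighbor on one side, his interval comes within $s$ of $P_{t-1}^\pm$ on that side. By (A11), he then has at least as many inner neighbors as there are fresh investors on that side. In every case he has an inner neighbor. Either he is inner himself, or he is exceptional, and then $I_i(t)$ contains $x_i(t-1)$ and (A11) applies.

So the lower bound on the inner radii loses a factor of at most $4\ell$ per step. After $O(\delta^{-1/2})$ steps everyone is inner, and all radii are at least $n^{1-5C_1^2\delta}$ for large $n$.

The smallest radius never decreases, and undoing the rescaling only enlarges it. The final intervals are disjoint and have centers in $|y|\le s\sqrt{\ln n}$, so $q\le n^{6C_1^2\delta}$. Since $C_1$ does not depend on $\delta$, the theorem follows. ∎
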